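# Time versus Accuracy in Periodic Robot Scheduling: Sharp Thresholds for Monotone Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ robots that repeat fixed sequences of at most $n$ motions within a common period. They may wait between motions, have collision-free home positions, and must obey pairwise collision constraints. Helmberg, Hofmann, and Wenzel showed that minimizing the period is *NP*-hard when $k$ is part of the input. We ask how well the period can be approximated for fixed $k$.

For every divisor $c\ge2$ of $k$, a dynamic program with $O(n^c)$ operations attains the ratio $1+(k-1)/c+\varepsilon$. For $c<k$, we prove unconditionally that every ratio below $1+(k-1)/c$ requires monotone real circuits of size $n^{c+1-o(1)}$. This model includes our dynamic programs. For arbitrary algorithms, the same time bound holds under the $(c+1)$-Orthogonal Vectors conjecture. At $c=k$ the exponent nearly doubles. The ratio $2-1/k+\varepsilon$ costs $O(n^k)$ operations, but for $k\ge3$ every ratio below $2-1/k$ requires monotone size $n^{2k-3-o(1)}$, while $O(n^{2k-1})$ operations suffice for $1+\varepsilon$. All lower bounds hold for unit transition times.

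**Keywords.** periodic event scheduling, robot coordination, hardness of approximation, monotone circuits

## 1 Introduction

Helmberg, Hofmann, and Wenzel [7] introduced a cycle time minimization problem for robot production lines and expressed it as a variant of the Periodic Event Scheduling Problem of [12]. Their hardness proof [7, Theorem 12] uses arbitrarily many robots with two states each. Their industrial instances have the opposite shape: nine to eleven robots with 448 to 1544 states in total. In their experiments, a rough bound on the period is found quickly, whereas the exact value can be expensive. This raises the question of what a given accuracy costs when the robots are few and their programs are long.

**The trade-off under investigation.** As noted in [7, Remark 4], home positions allow the robots to work one after another. For $k$ robots, this gives the approximation ratio $k$. A natural refinement lets them work in groups of $c$ and optimizes each group separately. If $c\ge 2$ divides $k$ and each robot has at most $n$ states, we show that this gives the ratio
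$$1+\frac{k-1}{c}+\varepsilon$$
with $O(n^c)$ operations. Our main results say that this ratio is a threshold. For a monotone computation, crossing it costs another factor $n^{1-o(1)}$ if $c<k$, and another factor $n^{k-3-o(1)}$ if $c=k\ge4$. Table 1 shows the case of twelve robots.

| Ratio $\rho$ | $13/2$ | $14/3$ | $15/4$ | $17/6$ | $23/12$ | $1$ |
|---|---|---|---|---|---|---|
| Exponent sufficient for $\rho+\varepsilon$ | 2 | 3 | 4 | 6 | 12 | 23 |
| Exponent necessary for $\rho-\varepsilon$ | 3 | 4 | 5 | 7 | 21 | |

Table 1: Exponents of $n$ for Monotone Circuits and $k=12$

The lower bounds come from explicit reductions, so they also have consequences for unrestricted algorithms. For $c<k$, the threshold persists under the Orthogonal Vectors conjecture. Unless $FPT=W[1]$, no algorithm with running time $f(k)n^{O(1)}$ attains a ratio $o(k)$.

**Relation to earlier work.** For unbounded $k$, the coloring reduction of [7] and the theorem of [13] make the ratio $k^{1-\varepsilon}$ *NP*-hard. Hardness results for non-periodic coordination along given paths, such as [1], also use an unbounded number of robots. We know of no earlier approximation threshold for the problem of [7] with fixed $k$.

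Our algorithms combine the coordination diagram of [9] with standard rounding. The closest lower bound is that of Buchin et al. [4], who extend Bringmann's work [3] to a conditional $n^{k-o(1)}$ bound for the Fréchet distance of $k$ curves. The selection mechanism in our Lemma 11 follows these papers. Checking a clique through overlapping windows on a circle, as in Section 5, is an idea of Lincoln, Vassilevska Williams, and Williams [8]. The monotone lower bound for cliques is due to Razborov [11] and was sharpened in [2]; Pudlák [10] extended the method to real gates. The new ingredients are a family of instances that converts such decision problems into exactly the above gaps in the period, and a way to carry data around the period at almost no cost in time.

The Strong Exponential Time Hypothesis, which is assumed in [3, 4], and the $k$-Clique Hypothesis have recently been reported false; see the account in [14]. We use neither. To our knowledge, the Orthogonal Vectors conjecture remains open; see [15] for a recent statement. The monotone bounds do not depend on it.

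**Outline.** Section 2 fixes the model and proves the upper bounds in Theorem 3. Section 3 introduces the instances behind both lower bounds. Section 4 treats $c<k$ in Theorem 8, and Section 5 treats $c=k$ in Theorem 13.

## 2 Robot Cycles with Home Positions

Let $R=\{0,\dots,k-1\}$. Robot $r$ has the states $0,\dots,n_r-1$, where $2\le n_r\le n$. Its transition $\alpha$ leads from state $\alpha$ to the cyclically next one and takes $l_{r,\alpha}\in\mathbb N$ time units. A *collision constraint* consists of a range $\alpha\le\beta$ of transitions of one robot $r$ and a range $\gamma\le\delta$ of transitions of another robot $s$.

**Definition 1 (Schedule).** A schedule with period $T\in\mathbb N$ consists of integers $t_{r,\alpha}$ with
$$t_{r,\alpha}+l_{r,\alpha}\le t_{r,\alpha+1},\qquad t_{r,n_r}=t_{r,0}+T,$$
such that for each collision constraint the *blocking intervals*
$$(t_{r,\alpha},\,t_{r,\beta}+l_{r,\beta})+T\mathbb Z\quad\text{and}\quad(t_{s,\gamma},\,t_{s,\delta}+l_{s,\delta})+T\mathbb Z$$
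are disjoint. The least period is denoted by $T^*$.

This is the problem of [7], written without reducing times modulo $T$, in the setting of their application: there are home positions, and waiting is unrestricted [7, Remarks 4 and 9]. A robot in state $0$ is *at home* and blocks nobody. Otherwise it is *active*.

At any time, a robot occupies one *cell*, namely a state or the interior of a transition. The range $\alpha\le\beta$ covers the transitions $\alpha,\dots,\beta$ and the states between them. The *collision table* has one bit for each pair of cells of distinct robots. The bit is set if some constraint covers both cells. Since blocking intervals are open and have integer ends, it suffices to check the table at half-integer times.

We take the table as the input. Two-dimensional prefix sums compute it from a list $\mathcal C$ of constraints in time $O(n^2+|\mathcal C|)$. Constants in asymptotic notation may depend on $k$ and on the ratio.

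**Definition 2 (Monotone circuit).** A monotone real circuit, or monotone circuit for short, is an acyclic circuit whose gates compute arbitrary nondecreasing functions $\mathbb R^2\to\mathbb R$. Its size is the number of gates. For given robots and transition times, it *attains the ratio* $\rho$ if it maps the collision table of every instance to a number in $[T^*,\rho T^*]$.

This covers every dynamic program that evaluates a fixed system of $\min$, $\max$, and $+$ recurrences on the table. An algorithm attains the ratio $\rho$ if it finds a schedule with period at most $\rho T^*$.

**Theorem 3.** Fix $2\le c\le k$ and $\varepsilon>0$, and let $m=\lceil k/c\rceil$.

(a) The ratio $m+1-m/k+\varepsilon$ is attained with $O(n^c)$ arithmetic operations. If $c$ divides $k$, this ratio is $1+(k-1)/c+\varepsilon$.

(b) The ratio $1+\varepsilon$ is attained with $O(n^{2k-1})$ arithmetic operations.

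Monotone circuits of size $O(n^c)$ and $O(n^{2k-1})$, respectively, attain the same ratios.

For the proof, let $L=\max_r\sum_\alpha l_{r,\alpha}$, so that $L\le T^*$. A *run* for $S\subseteq R$ is a schedule for the robots of $S$ in which all of them are at home at time $0$.

**Lemma 4.** Fix $\eta>0$. Up to an additive error $\eta L$, a shortest run for $S$ can be found with $O(n^{|S|})$ operations, and a shortest schedule with $O(n^{2k-1})$ operations. The resulting periods are computed by monotone circuits of these sizes.

*Proof.* Round all transition times up to multiples of $\theta=\lceil\eta L/(2kn)\rceil$. A schedule for the rounded instance is valid for the original one.

Conversely, take an original schedule and a half-integer $\tau$. Stretch every unit interval containing a point of $\tau+T\mathbb Z$ by $\Delta\in\mathbb N$, keeping time $0$ fixed. The period grows by $\Delta$, and a transition in progress at $\tau$ may be lengthened by $\Delta$. The new blocking intervals lie in the images of the old ones, so no collision arises. In this way we round up all transition times and then the period, at a total cost of at most $(kn+1)(\theta-1)\le\eta L$.

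Now round all starting times down to multiples of $\theta$. This preserves every inequality $t+l\le t'+jT$ between starting times, and hence feasibility. Both operations map runs to runs. We may therefore solve the rounded instance in units of $\theta$. There, robot $r$ moves for $L_r\le 2kn/\eta+n$ units per period.

Let $y_r$ count the units that robot $r$ has moved. Time units in which nobody moves can be deleted. A *step* thus increases a nonempty set of coordinates of $y$ by one, and this set includes all robots in the interior of a transition. The step determines the cells occupied at its midpoint. Give it cost $1$ if no table bit between these cells is set, and cost $1+\sum_rL_r$ otherwise.

Runs for $S$ correspond to paths of cost-one steps from $0$ to $(L_r)_{r\in S}$. Schedules correspond to such paths from some $y$ to $y+(L_r)_{r\in R}$, where we may assume $y_0=0$ and $0\le y_r<L_r$. Moving the robots one after another costs at most $\sum_r L_r$, so an overall cheapest path has only cost-one steps. The first task is a shortest path problem in an acyclic graph of size $O(n^{|S|})$. The second consists of $O(n^{k-1})$ such problems of size $O(n^k)$. The usual recurrences are monotone circuits. □

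*Proof of Theorem 3.* Part (b) is contained in Lemma 4. For (a), try all partitions of $R$ into $m$ groups of at most $c$ robots. Compute a run for each group with $\eta=\varepsilon/m$, concatenate these runs, and keep the best result.

In an optimal schedule, the $k$ departures from home divide a circle of length $T^*$ into $k$ gaps. Cut the cyclic order at $m$ gaps to obtain groups of at most $c$ consecutive robots. Over the $k$ rotations of this cutting pattern, each gap is cut $m$ times. For some rotation, the uncut gaps therefore have total length at most $(1-m/k)T^*$.

For each group, keep one round of each member, starting at their consecutive departures. This is a run of length at most $T^*$ plus the gaps inside the group. The lengths of these runs sum to at most $(m+1-m/k)T^*$. □

## 3 Tethered Robots and their Properties

The analysis above is tight when the departures are evenly staggered. We now force this pattern.

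Let $W\ge4$ and $M\ge10W$ be integers, and put $P=kM$. Give every robot $P$ states and unit transition times. State $\alpha$ of robot $r$ receives the *phase* $rM+\alpha$ modulo $P$. The intervals $(jM,(j+1)M)$ are called *epochs*. A motion with period $T$ is described by phase functions $z_r\colon\mathbb R\to\mathbb R$ with $z_r(t+T)=z_r(t)+P$. They are integral at integer times and have slope $0$ or $1$ in between. Robot $r$ is at home exactly when $z_r\equiv rM\pmod P$.

Let $u$ and $v$ be integer phases of robots $r$ and $s$, other than their respective home phases. To *forbid* $(u,v)$ means to add the collision constraint whose ranges are the two transitions incident with $u$ and the two incident with $v$. It excludes that $|z_r-u|<1$ and $|z_s-v|<1$ hold simultaneously, modulo $P$.

Consequently, a step from $z\in\mathbb Z^k$ to $z'\in z+\{0,1\}^k$ is collision-free if and only if no *corner*, that is, no point of $\prod_r\{z_r,z_r'\}$, contains a forbidden pair. In particular, such a step can be split into moves of single robots that avoid all forbidden pairs.

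**Definition 5 (Ring).** A ring is an instance as above in which all pairs $(u,v)$ of non-home phases at cyclic distance more than $W-2$ are forbidden. We call these constraints the *tether*. Further pairs may be forbidden as well.

An active robot is at distance less than one from one of its non-home states. Hence, in every schedule for a ring,
$$\text{the phases of two active robots have cyclic distance less than }W. \tag{1}$$

Define
$$\lambda(k,c)=\begin{cases}1+(k-1)/c&\text{if } c \text{ divides } k,\\ \lceil k/c\rceil&\text{otherwise.}\end{cases}$$
In both cases, $\lambda(k,c)\le\lfloor k/c\rfloor+1$ and $\lambda(k,c)\le(k+c-1)/c$.

**Proposition 6.** Consider a schedule with period $T$ for a ring.

(a) If $2\le c<k$ and at most $c$ robots are active at any time, then $T\ge\lambda(k,c)\,kM-kW$.

(b) If $T<(2k-1)M-kW$, then after adding suitable multiples of $P$ to the phase functions, $|z_r(t)-z_s(t)|\le W$ holds for all $r,s,t$.

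*Proof.* A *lap* is a maximal open time interval in which a given robot is active. By (1), no two laps begin simultaneously. Number all laps by $i\in\mathbb Z$ in the order of their starting times $t_i$. Let $r_i$ be the robot of lap $i$, and let $p_i(t)\in(0,P)$ be its progress. Then $t_{i+k}=t_i+T$, and any $k$ consecutive laps belong to distinct robots.

Suppose that lap $i$ is in progress at $t_j$, and let $g=(r_j-r_i)\bmod k$, so that $1\le g\le k-1$. Then
$$|p_i-p_j-gM|<W\quad\text{while both laps are in progress.}\tag{2}$$
Indeed, by (1) and continuity, $p_i-p_j-gM$ stays within distance $W$ of one fixed multiple of $P$. At time $t_j$ it lies between $-P+M$ and $P-M$, so this multiple is zero.

Put $g_i=(r_{i+1}-r_i)\bmod k$ if lap $i$ is in progress at $t_{i+1}$. Otherwise, put $g_i=k$ and call $i$ a *break*. Speeds are at most one, so $t_{i+1}-t_i\ge g_iM-W$ in both cases. Thus
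$$T\ge\Gamma M-kW,\qquad\text{where }\Gamma=g_1+\dots+g_k. \tag{3}$$

We claim that for $i<j$,
$$g_i+\dots+g_{j-1}<k\quad\Longrightarrow\quad\text{lap } i \text{ is in progress at } t_j. \tag{4}$$
For $j=i+1$, this is the definition. For larger $j$, lap $i$ is in progress at $t_{j-1}$ by induction, and (2) applies to laps $i$ and $j-1$ with $g=g_i+\dots+g_{j-2}$. Lap $j-1$ is in progress throughout $(t_{j-1},t_j]$, with $p_{j-1}\le g_{j-1}M+W$. As long as lap $i$ continues in this interval, we get $p_i\le(k-1)M+2W<P$. So it cannot end there, which proves (4).

(a) Any $c$ consecutive numbers $g_i,\dots,g_{i+c-1}$ sum to at least $k$. Otherwise, by (4), the laps $i,\dots,i+c$ would all be in progress just after $t_{i+c}$. By (3), it suffices to show $\Gamma\ge k\lambda(k,c)$.

*Case 1: There is no break.* Then $\Gamma$ is a multiple of $k$. Each sum of $c$ consecutive terms is congruent to $r_{i+c}-r_i\not\equiv0$ modulo $k$, and therefore exceeds $k$. Adding these $k$ sums gives $c\,\Gamma>k^2$. Hence $\Gamma/k\ge\lfloor k/c\rfloor+1$.

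*Case 2: There is a break.* Cut the cyclic sequence of $k$ laps after every break. Consider a piece with $j=qc+e$ laps, where $1\le e\le c$, and renumber them as $1,\dots,j$. The sums $\sigma_i=g_1+\dots+g_{i-1}$ for $1\le i\le j$ are increasing and distinct modulo $k$. They satisfy $\sigma_{i+c}\ge\sigma_i+k$ whenever $i+c\le j$. Therefore the $e(q+1)$ integers
$$\sigma_{i+hc}-hk\qquad(1\le i\le e,\ 0\le h\le q)$$
are distinct and lie in $[0,\sigma_j-qk]$. The piece thus contributes $\sigma_j+k\ge(q+1)(k+e)-1$ to $\Gamma$. Since $qc\le k-1$,
$$c\big[(q+1)(k+e)-1\big]-j(k+c-1)=(c-e)(k-1-qc)+qc\ge0.$$
Summing over the pieces yields $\Gamma\ge k(k+c-1)/c$.

(b) By (3), we have $\Gamma<2k-1$. So there is no break, $\Gamma=k$, and all $g_i$ equal one. Renumber the laps so that $r_i=i\bmod k$, and normalize $z_{r_i}(t_i)=iM$. By (4), lap $i$ is in progress at $t_j$ whenever $i<j<i+k$. No other laps overlap, so (2) gives the assertion whenever $r$ and $s$ are both active.

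Suppose that $r$ is at home between laps $i-k$ and $i$. Robot $s\ne r$ has a lap $j$ with $i-k<j<i$, and this lap contains the whole closed time interval in question. The assertion holds at both ends by continuity. It holds in between because $z_r$ is constant and $z_s$ is nondecreasing. □

## 4 The Threshold for Groups of Robots

**Definition 7 ($d$-OV).** Given vectors $x_{i,a}\in\{0,1\}^D$ for $1\le i\le d$ and $1\le a\le N$, the $d$-Orthogonal Vectors problem asks for an *orthogonal choice* $a_1,\dots,a_d$. This means that in each coordinate at least one of $x_{1,a_1},\dots,x_{d,a_d}$ is zero. The $d$-OV conjecture states that for no $\delta>0$ can this be decided in time $N^{d-\delta}D^{O(1)}$.

**Theorem 8.** Fix $2\le c<k$ and $1\le\rho<\lambda(k,c)$. Consider $k$ robots with $n$ states each and unit transition times.

(a) For infinitely many $n$, every monotone circuit attaining the ratio $\rho$ has size $\Omega(n^{c+1}/\log^{2c}n)$.

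(b) An algorithm attaining the ratio $\rho$ in time $O(n^e)$, where $e\ge2$, yields an algorithm for $(c+1)$-OV with running time $O((ND)^e)$. The $(c+1)$-OV conjecture therefore implies $e\ge c+1$.

For (a), we need the bound for cliques of fixed size in the version for real gates. We include a proof, which follows the method of [2, 10, 11].

**Lemma 9.** For fixed $\kappa\ge3$, a monotone circuit that decides from the edge indicators whether an $N$-vertex graph has a $\kappa$-clique has size $\Omega(N^\kappa/\log^{2\kappa-2}N)$.

*Proof.* We may assume that $N>\kappa^\kappa$ and that there are at most $N^\kappa$ gates. Call a vertex set *small* if it has fewer than $\kappa$ elements. Put $p=\lceil(3\kappa+1)\kappa^\kappa\ln N\rceil$. A *sunflower* with core $Z$ consists of small sets $X_1,\dots,X_p\supsetneq Z$ that pairwise intersect in $Z$.

Let $A$ be a real function on the small sets that is nondecreasing under inclusion. Call it *closed* if $A(Z)\ge\min_iA(X_i)$ for every sunflower. Call $X$ *essential* if $A(X)>A(X')$ for all $X'\subsetneq X$. The essential sets of a closed function contain no sunflower. By the sunflower lemma [6], at most $j!(p-1)^j$ of them have size $j$. So there are $O(\log^{\kappa-1}N)$ in total.

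We assign a closed function $A_f$ to every node $f$ of the circuit. For an input edge, $A_f(X)$ indicates whether $X$ contains that edge. For a gate $f=\varphi(f_1,f_2)$, start with $A=\varphi(A_{f_1},A_{f_2})$. While some sunflower violates closedness, raise $A(X)$ to at least $\min_iA(X_i)$ for all small $X\supseteq Z$. No new values are created, so this takes at most $N^{2\kappa}$ raising steps.

Color the vertices independently and uniformly with $\kappa-1$ colors, and let $H$ join the vertices of different colors. A set is *rainbow* if its colors are distinct. A raising step *fails* if its core is rainbow but none of its sets $X_i$ is. This has probability at most $(1-\kappa^{-\kappa})^p\le N^{-3\kappa-1}$. So with probability at least $1-1/N$, no step fails. In that event, induction over the gates and raising steps gives $f(H)\ge A_f(X)$ for all rainbow $X$. The circuit outputs $0$ on $H$, and every small set is rainbow with probability at least $\kappa^{-\kappa}>1/N$. Hence the function assigned to the output is nowhere positive.

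For a $\kappa$-set $Y$, let $K_Y$ be the graph consisting of the edges within $Y$. Call $Y$ *lost* at the gate $\varphi(f_1,f_2)$ if it is the union of an essential set of $A_{f_1}$ and one of $A_{f_2}$. If $Y$ is never lost, then for every node $f$ some $X\subsetneq Y$ satisfies $f(K_Y)\le A_f(X)$. This is clear for inputs. At a gate, take inclusion-minimal such sets for $f_1$ and $f_2$. They are essential, and their union serves for $f$.

At the output this is impossible, since $K_Y$ is accepted. So all $\binom N\kappa$ sets are lost, while each gate loses only $O(\log^{2\kappa-2}N)$. □

**Lemma 10.** Fix $\kappa\ge3$. Suppose that the graphs $G$ on $\{1,\dots,N\}$ are mapped to rings with a common number $n=\Theta(N)$ of states per robot. Suppose that each pair is always forbidden, never forbidden, or forbidden exactly when one particular edge is missing. Suppose also that, for some $T_1=T_1(N)$, we have $T^*\le T_1$ if $G$ has a $\kappa$-clique and $T^*>\rho T_1$ otherwise. Then every monotone circuit attaining the ratio $\rho$ has size $\Omega(n^\kappa/\log^{2\kappa-2}n)$.

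*Proof.* Replace each gate $\varphi(x,y)$ by the nondecreasing function $-\varphi(-x,-y)$. When fed with the negatives of the table bits, the new circuit computes the negative of the old output. Each table bit is the maximum of at most four indicators of forbidden pairs. Its negative is therefore computed from the edge indicators by $O(1)$ monotone gates. A final threshold gate at $-\rho T_1$ decides whether there is a $\kappa$-clique. We have added $O(N^2)$ gates, so Lemma 9 gives the claim. □

The next construction is an obstacle that $d\ge3$ robots can pass together only by solving a given instance. Take vectors as in Definition 7, with $D\ge1$, and a graph $G$ on $\{1,\dots,N\}$, possibly with loops. A *solution* is an orthogonal choice in which $a_i$ and $a_j$ are adjacent for all $i\ne j$.

Put $w=N(D+4)+3$. Each robot has an integer position. Divide the positions $2,\dots,w-2$ into $N$ consecutive *blocks*, each with the *levels* $0,\dots,D+3$. The levels $1,\dots,D+2$ are *inner*. Positions outside the blocks have no level. Number the robots $1,\dots,d$ cyclically, and call robot $1$ the *leader* and the others *followers*. The *checkpoint* forbids the following pairs of positions.

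1. A follower is at position $1$ and the leader is not at level $0$, or a follower is at position $w-1$ and the leader is not at level $D+3$.
2. One follower is at a position $\le1$ and another at a position $\ge w-1$.
3. The leader is at an inner level, and a follower is at a level that differs from it by more than one.
4. For some $1\le j\le D$, robot $i$ is at level $j$ or $j+1$ of a block $a$ with $x_{i,a}[j]=1$, and robot $i+1$ is at level $j+2$.
5. Two robots are at inner levels of blocks that are not adjacent in $G$.

No pair with both positions $\le0$ or both positions $\ge w$ is forbidden. A *passage* is a sequence of unit forward moves of single robots that avoids all forbidden pairs, starts with all positions $\le0$, and ends with all positions $\ge w$.

**Lemma 11.** If there is a solution, there is a passage from $(0,\dots,0)$ to $(w,\dots,w)$. If there is any passage, there is a solution.

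*Proof.* Given a solution, move each robot $i$ in turn to level $0$ of block $a_i$, beginning with the leader. Then proceed in rounds, in each of which every robot climbs one level. In the round from level $j+1$ to $j+2$, for $1\le j\le D$, choose $i$ with $x_{i,a_i}[j]=0$ and move in the order $i+1,i+2,\dots,i$. Only robot $i$ is ever behind its cyclic successor in this round, so rule 4 is respected. Once all are at level $D+3$, move the followers one after another to $w$, and then the leader.

Rules 1 and 2 are respected by the order of these moves, and rules 3 and 5 are respected during the rounds. Outside the rounds, at most one robot is at an inner level. When this robot is the leader, no follower is in a block. So rules 3 to 5 do not apply there.

Conversely, take a passage. By rule 2, the last moment with a follower at $1$ precedes the first moment with a follower at $w-1$. Strictly between these moments, all followers are in blocks. By rule 1, the leader meanwhile traverses all inner levels of some block $a_1$.

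During this traversal, rule 3 keeps each follower $i$ within one level of the leader. The follower therefore stays in a single block $a_i$. When the leader is at level $2$, all robots are at inner levels, so rule 5 gives the required adjacencies. At the start of the traversal, all levels are at most $2$. For $1\le j\le D$, let $i+1$ be the first robot to reach level $j+2$. At that moment, robot $i$ is at level $j$ or $j+1$. Rule 4 gives $x_{i,a_i}[j]=0$. □

*Proof of Theorem 8.* Let $d=c+1$, $K=\binom kd$, $W=w+2$, and $M=\mu W$ for an integer constant $\mu\ge K+10$. Start with the tether. In every epoch $(jM,(j+1)M)$, place $K$ disjoint *windows* $[b,b+w]$ inside $[jM+2W,(j+1)M-2W]$, one for each $d$-set $S\subseteq R$. For the robots of $S$, forbid every pair $(u,v)$ of phases in this epoch for which the checkpoint forbids $(u-b,v-b)$. The ring has $n=P=O(ND)$ states per robot, and its table is built in time $O(n^2)$.

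Suppose that there is a solution. Outside the windows, let all robots move simultaneously with equal phases. At the window of $S$, let the robots of $S$ perform the passage from Lemma 11, and then let the others cross one at a time. All phase differences are at most $w=W-2$. At each corner, the robots are all before or all after any other window of the epoch. So the motion is collision-free, and
$$T^*\le T_1:=kM+k^2KW.$$

Now suppose that in some schedule all robots of a $d$-set $S$ are active at once. Take a maximal time interval with this property. It begins with the departure of a robot $r\in S$ and ends with the return of a robot $s\in S$. By (1), we can normalize the phases so that $z_r$ starts at $rM$ and the phases of $S$ differ by at most $W$ throughout.

The final value of $z_s$ is congruent to $sM$ modulo $P$ and is at least $rM-W$. It cannot equal $rM$, since then $s=r$, and $r$ has moved. Hence it is at least $(r+1)M$. Thus all robots of $S$ cross their window $[b,b+w]$ in the epoch $(rM,(r+1)M)$. From the time the first reaches $b$ until the last reaches $b+w$, all of them remain in this epoch. Splitting their steps into single moves gives a passage.

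If there is no solution, at most $c$ robots are therefore active at any time. Proposition 6(a) gives
$$T^*\ge\lambda(k,c)\,kM-kW,$$
which exceeds $\rho T_1$ once $\mu$ is large enough in terms of $k$ and $\rho$.

For (b), let $G$ be complete with all loops, so that solutions are just orthogonal choices. For (a), take $D=1$, zero vectors, and a simple graph $G$, so that solutions are $d$-cliques. Only rule 5 depends on $G$, and Lemma 10 applies. □

**Corollary 12.** Let $f$ and $\rho$ be computable functions with $\rho(k)=o(k)$. Unless $FPT=W[1]$, no algorithm attains the ratio $\rho(k)$ in time $f(k)n^{O(1)}$, with an exponent independent of $k$, even for unit transition times.

*Proof.* Given $d\ge3$, compute $k\ge d$ with $\rho(k)<k/(d-1)\le\lambda(k,d-1)$. The construction above is then a parameterized reduction from $d$-Clique, which is $W[1]$-hard [5]. □

## 5 The Cost of Closing the Period

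For $c=k$, Theorem 3(a) optimizes a single run of all robots and attains the ratio $2-1/k+\varepsilon$. To do better, Theorem 3(b) guesses a configuration to which the schedule must return, at the price of a factor $n^{k-1}$. For monotone circuits, almost all of this price is unavoidable.

**Theorem 13.** Fix $k\ge3$ and $1\le\rho<2-1/k$. Consider $k$ robots with $n$ states each and unit transition times.

(a) For infinitely many $n$, every monotone circuit attaining the ratio $\rho$ has size $\Omega(n^{2k-3}/\log^{4k-8}n)$.

(b) An algorithm attaining the ratio $\rho$ in time $O(n^e)$, where $e\ge2$, yields an algorithm that detects $(2k-3)$-cliques in $N$-vertex graphs in time $O(N^e)$.

*Proof.* Let $G$ be a simple graph on $\{1,\dots,N\}$. Put $q=k-2$, $\kappa=2q+1$, $B=4k$, $W=2BN$, and $M=\mu W$ for an integer constant $\mu\ge20k$. Each robot $r\ge1$ will store a vertex $a$ by running about $Ba$ phases ahead of robot $0$. This information survives while all robots move at full speed.

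*The program.* The robots $r\ge1$ carry *labels* from $\{0,\dots,\kappa\}$. Initially, robot $r$ has label $r-1$. Consider the following cyclic list of $3k-3$ *releases*, which restores the initial labels.

- (O) Release robot $0$. No label changes.
- (A) For $r=1,\dots,k-1$, release robot $r$ and give it label $q+r$.
- (B) For $r=1,\dots,k-2$, release robot $r$ and give it label $r$.
- (C) For $r=k-1,\dots,1$, release robot $r$ and give it label $r-1$.

Each release is followed by a *test*. Place the tests, in this order, at the phases $jM+10W$ for $0\le j\le k-2$ and $(k-1)M+10Wi$ for $1\le i\le2k-2$. They are at distance at least $10W$ from each other and from all home phases. Each release corresponds to a *gap* $[\tau,\tau']$ between consecutive tests. The home phase of each robot lies in the gap of its release in (O) or (A).

*The constraints.* Besides the tether, forbid the following pairs.

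1. For each gap $[\tau,\tau']$ and any two robots not released in it: all $(u,v)\in[\tau-W,\tau'+W]^2$ with $v-u\equiv B/2\pmod B$.
2. For each test $\tau$, robot $0$, and each robot $r\ge1$: all $(\tau,v)$ with $|v-\tau|\le W$, except for $v=\tau+Ba$ with $1\le a\le N$. If $r$ has label $0$, only $a=1$ is excepted.
3. For each test $\tau$ and any two robots with nonzero labels: all $(\tau+Ba,\tau+Ba')$ with $1\le a,a'\le N$ such that either the labels agree and $a\ne a'$, or the labels differ and $a,a'$ are not adjacent.

None of these pairs involves the home phase of the robot concerned.

*A short period yields a clique.* Suppose that $T<(2k-1)M-kW$, and normalize the phases as in Proposition 6(b). When robot $0$ first reaches a test $\tau$, rule 2 places each robot $r\ge1$ at $\tau+Ba_r$ for some vertex $a_r$. Call $a_r$ its *value* at this test, and put $a_0=0$. The values repeat from period to period.

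Between consecutive tests, all phases lie in $[\tau-W,\tau'+W]$. A difference $z_s-z_r$ changes by at most one per time unit. If neither robot is released, rule 1 keeps it from crossing $B/2+B\mathbb Z$. Hence $a_s-a_r$ is the same at both tests. So a robot keeps its value across every gap in which neither it nor robot $0$ is released. All values also survive the gap (O), because robot $1$ has value $1$ at both ends.

A label $j>q$ is carried by one robot for a single stretch between two of its releases. A label $1\le j\le q$ is carried by robot $j$ for one such stretch and by robot $j+1$ for another. These two stretches share a test in (C), where rule 3 forces equal values. Thus each nonzero label has a single value.

After robot $r$ is released in (A), the labels present are $r,\dots,q+r$. After it is released in (B), they are $q+r+1,\dots,\kappa,1,\dots,r$. These are all the cyclic intervals of length $q+1$ in $\{1,\dots,2q+1\}$. Any two labels lie in one of them. By rule 3, the values form a $\kappa$-clique.

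*A clique yields a short period.* Assign the vertices of a $\kappa$-clique to the labels $1,\dots,\kappa$, and assign vertex $1$ to label $0$. Let $a_r$ be the vertex of the current label of robot $r$, and again put $a_0=0$. The robots travel simultaneously in the *formation*
$$z_r=z_0+Ba_r-2r.$$
At every corner of such a step, $z_s-z_r$ is congruent modulo $B$ to $2(r-s)$ or $2(r-s)\pm1$. For $r\ne s$, this is neither $0$ nor $B/2$ modulo $B$. So rules 1 and 3 are respected. We interrupt the formation for the tests and the releases.

For a test $\tau$, stop when $z_0=\tau-1$. Move the robots $r\ge1$ one at a time to $\tau+Ba_r$. Then move robot $0$ to $\tau+2k-2$, and advance the others one at a time to restore the formation. At every moment, the numbers $z_r-\tau-Ba_r$ all lie in $[-2k+1,0]$ or all lie in $[0,2k-2]$. They differ by less than $B/2$, so rule 1 is respected. The only multiple of $B$ that robot $r$ visits is $\tau+Ba_r$, and all robots are at these phases when robot $0$ is at $\tau$. So rules 2 and 3 are respected.

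For a release of robot $r\ge1$ in the gap $[\tau,\tau']$, stop when $z_0=\tau+5W$. If $a_r$ has to increase, advance robot $r$ alone. If it has to decrease, advance all other robots together. All phases stay in $[\tau+4W,\tau+6W]$, where robot $r$ is subject only to the tether. The other robots remain in formation.

At all corners, the phase differences are at most $BN+2k+1\le W-2$, so the tether is respected. Robot $0$ waits for at most $2k^2$ time units per test and $BN$ per release. Therefore
$$T^*\le T_1:=kM+3k^2W.$$

For large enough $\mu$, we have $(2k-1)M-kW>\rho T_1$. The ring has $n=\Theta(N)$ states per robot, and its table is built in time $O(N^2)$. This proves (b). Only rule 3 depends on $G$, so Lemma 10 proves (a). □

## 6 Conclusion and Outlook

For a divisor $2\le c<k$ of $k$, scheduling the robots in groups of $c$ is optimal up to $\varepsilon$ among monotone circuits of size $O(n^{c+1-\delta})$, for any $0<\delta\le1$. Under the Orthogonal Vectors conjecture, it is also optimal among all algorithms with that running time. For $k\ge3$ and all ratios strictly between $1$ and $2-1/k$, the monotone exponent lies between $2k-3$ and $2k-1$. In this model and in the worst case, even a rough estimate of the period has almost the same exponent as a very accurate one.

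Two gaps remain. If $c$ does not divide $k$, Theorems 3 and 8 only place the threshold between $m=\lceil k/c\rceil$ and $m+1-m/k$. The exact exponent in Theorem 13 is also open.

The unconditional bounds do not cover integer programming methods such as those of [7], to which only the conditional statements apply. Moreover, our instances have $\Theta(n^2)$ collision constraints, far more than the industrial ones. It would be interesting to know which of these thresholds survive for sparse collision tables or for tables generated by the geometry of real robot arms.
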